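# A Note on the Number of Branches in Sensitivity Analysis of Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mathematical program with $c$ biactive complementarity constraints has $2^c$ branches. We ask how many are needed for the directional derivative of the local optimal value function when the active constraint gradients have rank defect $r$. Assume the MPCC Mangasarian–Fromovitz condition and second order sufficiency for every multiplier. Then at most 33 branches are needed if $r\le3$, whereas for each fixed $r\ge4$ the worst case is of order exactly $\log c$. The lower bound applies to every representation of the derivative as a minimum of convex functions, and it survives small changes of the data. For generic $k$-parameter families, the same threshold in $k$ governs the number of branches needed to contain all local minimizers near a point, with no constraint qualification.

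## 1 Introduction

This note concerns the optimal value of the parametric mathematical program with complementarity constraints (MPCC)

$$\begin{array}{ll}\underset{z}{\text{Minimize}} & f(z,p)\\ \text{subject to} & g(z,p)\le0,\quad h(z,p)=0,\\ &0\le G(z,p)\perp H(z,p)\ge0,\end{array}\qquad (P(p))$$

where $z\in\mathbb R^n$, $p\in\mathbb R^k$ and all functions are $C^2$. Suppose that $c\ge1$ indices are biactive at a feasible point, meaning $G_i(\bar z,\bar p)=H_i(\bar z,\bar p)=0$. Nearby, the problem splits into $2^c$ nonlinear programs (NLPs), its branches. The local optimal value $\mathbb W(p)$ is the least of the branch values $W_J(p)$.

Hu and Ralph [9, Theorem 6, Remark 7] proved that any single branch gives $\nabla\mathbb W(\bar p)$ if the active gradients are linearly independent (MPCC-LICQ) and a strong second order condition (MPCC-SSOSC) holds. Their second order formula [9, Theorem 15] uses all branches. Because MPCC-LICQ is generic [17], they describe first order analysis as generically noncombinatorial. This is genericity at a fixed parameter value. In a family of problems, MPCC-LICQ can fail at exceptional parameter values that no small change of the data removes.

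We determine how far the one-branch result extends to such values. Put

$$B(0,c)=1,\quad B(1,c)=2,\quad B(2,c)=6,\quad B(3,c)=33,\quad B(t,c)=\lceil t2^t\ln(2c)\rceil\ \ (t\ge4).$$

Call a minimizer *regular* if it satisfies the MPCC Mangasarian–Fromovitz condition and, on each branch, second order sufficiency for every multiplier. The results are as follows.

i) At a regular minimizer whose active gradients have rank defect $r$, one list of at most $B(r,c)$ branches gives $\mathbb W'(\bar p;d)$ for all $d$ (Section 2).

ii) After almost any affine perturbation of the data, every feasible $(\bar z,\bar p)$ has a neighborhood in which all local minimizers lie on at most $B(k,c)$ branches. At a regular minimizer, these branches give $\mathbb W$ exactly near $\bar p$ (Section 3).

iii) For $c\ge k\ge4$, there is a nonempty open set of $k$-parameter families with a regular minimizer of rank defect $k$ at which $\mathbb W'(\bar p;\cdot)$ is not the minimum of fewer than $2^{k-4}\lceil\log_2(c-k+4)\rceil$ convex functions (Section 4).

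Thus a bound independent of $c$ exists precisely up to rank defect three in i), and up to three parameters in ii). Beyond that, the order $\log c$ is exact. For $c\ge2k$ our upper and lower bounds differ by a factor $O(k)$, which we do not remove. We do not claim that 6 and 33 are optimal.

Guo, Lin, Ye and Zhang [8] prove directional differentiability of the MPCC value function under constraint qualifications weaker than MPCC-LICQ, using the full branch decomposition. Bai and Ye [1] treat general set-constrained problems. To our knowledge, the number of branches actually needed for this derivative has not been estimated when MPCC-LICQ fails.

Scheel and Scholtes [16, Theorem 11] show that the branches share one perturbed solution under MPCC-LICQ, a strong second order condition and positivity of all biactive multipliers. Nurkanović, Pozharskiy and Diehl [14, Theorem 3] obtain local uniqueness with only one positive multiplier in each pair. Section 3 allows both multipliers of a pair to vanish and MPCC-LICQ to fail. Its dimension count is of the kind used for generic one-parameter families in [3, 10].

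Several tools come from combinatorics. Covering arrays go back to Kleitman and Spencer [11], and their use to guess a small support is standard [13]. Our counting argument for $r\le3$ uses the sampling method of Clarkson and Shor [5]. Kojman, Perles and Shelah [12] and Cibulka et al. [4, Section 3] construct sets in $\mathbb R^4$ that need many convex sets to cover them, the latter by cutting holes in a cyclic polytope along a shift graph [6]. Our lower bound also uses the moment curve and a shift graph, but its nonconvexity has to come from disjoint complementarity pairs alone.

## 2 Directional derivatives without MPCC-LICQ

Fix a feasible $(\bar z,\bar p)$. Write the $2c$ biactive functions as $\Phi_\ell$, $\ell\in L$, so that $L$ is partitioned into $c$ pairs. A subset of $L$ is *consistent* if it contains at most one member of each pair.

We label a branch by the maximal consistent set $J$ of functions that it allows to be positive. Its NLP imposes $\Phi_\ell\ge0$ for $\ell\in J$ and $\Phi_\ell=0$ for $\ell\in L\setminus J$. It retains the constraints on $g$ and $h$. In each nonbiactive pair, it holds the active function at zero and keeps the other nonnegative.

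Let $I_g$ index the active components of $g$. For $\omega=(\lambda_0,\lambda,\mu,\xi,\eta)$ put

$$\mathbb L(z,p;\omega)=\lambda_0f+\lambda^Tg+\mu^Th-\xi^TG-\eta^TH.$$

Let $E$ be the vector space of all $\omega$ that vanish on the inactive constraints and satisfy $\nabla_z\mathbb L(\bar z,\bar p;\omega)=0$. Write $\omega_\ell$ for the component belonging to $\ell\in L\cup I_g$. The KKT multipliers of branch $J$ form the set

$$\Lambda_J=\{\omega\in E:\ \lambda_0=1,\ \omega_\ell\ge0\text{ for }\ell\in J\cup I_g\}.$$

We use the following Fritz John condition of Ye [19, Theorem 2.1]. At any local minimizer of an MPCC with $C^1$ data, the corresponding space $E$ contains a nonzero $\omega$ such that

$$\text{in each pair, either both multipliers are nonnegative or one is zero.}\tag{1}$$

When $\bar z$ is a strict local minimizer, choose a closed ball $\mathcal N$ about it in which it is the only minimizer of $(P(\bar p))$ and the inactive constraints stay inactive. Let $\mathbb W(p)$ and $W_J(p)$ be the optimal values of the MPCC and of branch $J$ within $\mathcal N$. Then $\mathbb W=\min_JW_J$ near $\bar p$.

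**Definition 1** *The rank defect is the number of active constraints among $g,h,G,H$ minus the rank of their $z$-gradients. The point $\bar z$ is a regular minimizer if the following hold.*

a) *(MPCC-MFCQ) The $z$-gradients of $h$ and of the active $G_i,H_i$ are linearly independent, and some $w$ orthogonal to them has $\nabla_zg_i^Tw<0$ for all $i\in I_g$.*

b) *For every $J$, the set $\Lambda_J$ is nonempty, and $w^T\nabla^2_{zz}\mathbb L(\bar z,\bar p;\omega)w>0$ for every $\omega\in\Lambda_J$ and every nonzero critical direction $w$ of branch $J$.*

A direction is critical if it satisfies the linearized active constraints and $\nabla_zf^Tw\le0$. Condition a) implies the usual MFCQ on every branch, so each $\Lambda_J$ is compact [7]. Condition b) makes $\bar z$ a strict local minimizer. The hypotheses of [9, Theorem 6] give a regular minimizer of rank defect zero.

The next formula belongs to standard NLP theory [2]. A short proof is in the Appendix.

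**Proposition 2** *At a regular minimizer, for all $J$ and $d$,*

$$W_J'(\bar p;d)=\max_{\omega\in\Lambda_J}\nabla_p\mathbb L(\bar z,\bar p;\omega)^Td.\tag{2}$$

*In particular, each $W_J'(\bar p;\cdot)$ is convex, and $\mathbb W'(\bar p;d)=\min_JW_J'(\bar p;d)$.*

**Definition 3** *A family of branches has strength $t$ if each consistent set of at most $t$ elements is contained in one of its members.*

Such families are binary covering arrays. We need the following known sizes [11, 18], whose constructions are recalled in the Appendix.

**Proposition 4** *For $t\notin\{2,3\}$ there is a family of strength $t$ with at most $B(t,c)$ members. There are also a family of strength 2 on 9 pairs with at most 6 members, and one of strength 3 on 48 pairs with at most 33 members.*

The geometric step is that, for $t=2$ and $t=3$, condition (1) allows any number of pairs to be treated as 9 and 48 pairs, respectively.

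**Proposition 5** *Let $E$ be any real vector space with linear forms $\omega\mapsto\omega_\ell$, $\ell\in L$, of which at most $t$ vanish at any nonzero $\omega$. Call a consistent set exposed if some nonzero $\omega$ satisfying (1) vanishes on it. Then there is a family of at most $B(t,c)$ branches such that every exposed set is contained in one of them.*

**Proof** Exposed sets have at most $t$ elements. By Proposition 4 we may therefore assume $t\in\{2,3\}$. We may also assume $c\ge2$, so that $|L|\ge t+1$.

First, we pass to general position. Evaluation of any $t+1$ forms is injective on $E$. Hence $E=\mathbb R^e$ with $e\le t+1$, and $\omega_\ell=\omega^Tv_\ell$, where any $t+1$ of the $v_\ell$ span $\mathbb R^e$. Append $t+1-e$ coordinates to each $v_\ell$. The determinant of any $t+1$ extended vectors is a nonzero polynomial in the new coordinates, so all these determinants can be made nonzero at once. Replacing $\omega$ by $(\omega,0)$ shows that exposed sets stay exposed. We may thus assume that $E=\mathbb R^{t+1}$ and that any $t+1$ of the $v_\ell$ are independent.

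Second, form a graph $\Gamma$ on the $c$ pairs, joining two pairs if some exposed set meets both. We show that $\Gamma$ is sparse. Fix a set $I$ of at least $t+1$ pairs. A branch $J$ selects one vector from each pair in $I$. Say that $J$ *supports* $\{i,j\}\subset I$ if some nonzero linear form is nonnegative on these $|I|$ vectors and vanishes on those selected from $i$ and $j$.

If $J$ supports any such set, the corresponding form vanishes on at most $t$ selected vectors, which are independent. A small change of the form is therefore positive on all selected vectors. After positive rescaling, they become points in general position in a $t$-dimensional affine space. Let $Q$ be their convex hull. Each supported $\{i,j\}$ gives two vertices of a simplex face of $Q$, and hence an edge of $Q$. So $J$ supports at most $|I|$ sets if $t=2$. By Euler's formula, it supports at most $3|I|-6$ if $t=3$.

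Now let $\{i,j\}\subset I$ be an edge of $\Gamma$, witnessed by an exposed set $\sigma$ and a vector $\omega$. From each pair that misses $\sigma$ and contains a zero of $\omega$, add one such zero to $\sigma$. Still $|\sigma|\le t$. By (1), $\omega$ is nonnegative on every branch containing the enlarged $\sigma$. Consequently, a uniformly random branch supports $\{i,j\}$ with probability at least $2^{-t}$.

Taking expectations, $I$ spans at most $4|I|$ edges of $\Gamma$ if $t=2$, and fewer than $24|I|$ if $t=3$. Every nonempty induced subgraph therefore has a vertex of degree at most 8 or 47, respectively. Greedy coloring gives a proper coloring of $\Gamma$ with 9 or 48 colors.

Finally, regard the colors as pairs and take the family given by Proposition 4. Each of its members defines a branch of the original problem: in every pair, choose the first or second function as that member does for the pair's color. An exposed set meets at most $t$ pairs, all of different colors, so one of these branches contains it. ■

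**Theorem 6** *Let $\bar z$ be a regular minimizer of $(P(\bar p))$ with rank defect $r$. Then*

$$\mathbb W'(\bar p;d)=\min_{J\in\mathcal F}W_J'(\bar p;d)\quad\text{for all }d\in\mathbb R^k\tag{3}$$

*holds*

1) *for every family $\mathcal F$ of strength $r$; and*

2) *for some family $\mathcal F$ with at most $B(r,c)$ members.*

**Proof** The affine space $\{\omega\in E:\lambda_0=1\}$ has dimension $r$. Choose coordinates $\theta\in\mathbb R^r$ on it and write

$$\omega_\ell=\alpha_\ell-a_\ell^T\theta,\qquad \nabla_p\mathbb L^Td=\beta^Td+\theta^TDd.$$

Then $\Lambda_J$ becomes the nonempty compact polyhedron $\Theta_J=\{\theta:a_\ell^T\theta\le\alpha_\ell,\ \ell\in J\cup I_g\}$. By (2) and linear programming duality, $W_J'(\bar p;d)=\beta^Td+\varphi_J(Dd)$, where

$$\varphi_J(b)=\max_{\theta\in\Theta_J}b^T\theta=\min\Big\{\sum_\ell\alpha_\ell y_\ell:\ \sum_\ell y_\ell a_\ell=b,\ y\ge0,\ \operatorname{supp}y\subset J\cup I_g\Big\}.\tag{4}$$

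Given $b$, choose $J$ minimizing $\varphi_J(b)$ and a basic optimal solution $y$. It has at most $r$ positive entries. It is therefore feasible for some member of any family of strength $r$. This proves 1), and also 2) for $r\notin\{2,3\}$.

For $r\in\{2,3\}$ we perturb (4). Choose

$$\alpha^\varepsilon_\ell\in(\alpha_\ell+\varepsilon,\alpha_\ell+2\varepsilon),\qquad \|a^\varepsilon_\ell-a_\ell\|<\varepsilon^2,$$

so that any $r+1$ of the vectors $(\alpha_\ell^\varepsilon,a_\ell^\varepsilon)$ are independent. Since $\Theta_J$ is bounded, $\Theta_J\subset\Theta_J^\varepsilon$ for small $\varepsilon$. The sets $\Theta_J^\varepsilon$ are uniformly bounded as $\varepsilon\downarrow0$, since otherwise normalization would give a recession direction of $\Theta_J$. Their limit points lie in $\Theta_J$. Hence $\varphi_J^\varepsilon\to\varphi_J$ pointwise.

The number $\min_J\varphi^\varepsilon_J(b)$ is the optimal value of a linear MPCC in $y$, and it is attained. The Fritz John condition at a minimizer gives $(\lambda_0,\theta)\ne0$ such that the numbers

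$$\omega_\ell=\lambda_0\alpha_\ell^\varepsilon-(a_\ell^\varepsilon)^T\theta$$

satisfy (1) and vanish on $\operatorname{supp}y$. So $L\cap\operatorname{supp}y$ is exposed for these forms on $\mathbb R^{r+1}$, which do not depend on $b$. Proposition 5 gives a family $\mathcal F^\varepsilon$ of at most $B(r,c)$ branches with

$$\min_{J\in\mathcal F^\varepsilon}\varphi_J^\varepsilon=\min_J\varphi_J^\varepsilon.$$

There are only finitely many families, so one occurs along a sequence $\varepsilon\downarrow0$. Passing to the limit proves (3) for that family. ■

**Remark 7** For $r\le c$, part 1) characterizes the lists that can be chosen without looking at the data. Suppose that a consistent set $\sigma=\{\ell_1,\dots,\ell_r\}$ lies in no member of $\mathcal F$. Minimize $\sum_{\ell\in L}y_\ell+2\sum_js_j$ over complementary $y\ge0$, subject to $s_j\ge0$ and $s_j\ge p_j-y_{\ell_j}$ for $j=1,\dots,r$. The origin is a regular minimizer of rank defect $r$, and $W_J'(0;\mathbf 1)=2r-|\sigma\cap J|$. Thus (3) fails.

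A family of strength 2 must distinguish all pairs, so it has at least $\log_2c$ members. The bounded lists for $r=2,3$ therefore have to depend on the data.

## 3 Optimal value functions of generic families

We now seek branches that reproduce $\mathbb W$ itself, and with it all its directional derivatives. The following quantity takes the place of the rank defect.

**Definition 8** *The degeneracy $\delta$ of a feasible $(\bar z,\bar p)$ is the largest number of components $\omega_\ell$, $\ell\in L$, that vanish at one nonzero $\omega\in E$. If $E=\{0\}$, put $\delta=0$.*

**Proposition 9** *List the objective and the scalar components of $g,h,G,H$ as $F_0=f,F_1,\dots,F_N$, and replace each $F_j$ by $F_j+a_j^Tz+b_j$. For Lebesgue almost every $(a,b)$, every feasible $(\bar z,\bar p)$ of the resulting family has $\delta\le k$.*

**Proof** Suppose that at some feasible $(z,p)$ a nonzero $\omega\in E$ vanishes on a set $Z$ of $k+1$ biactive functions. Let $A$ index the remaining active constraints. The perturbed gradients indexed by $A\cup\{0\}$ are dependent. Hence, for some $i\in A\cup\{0\}$ and $\nu\in\mathbb R^{|A|}$,

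$$\begin{aligned}a_i&=-\nabla_zF_i(z,p)+\sum_{j\in(A\cup\{0\})\setminus\{i\}}\nu_j\big(\nabla_zF_j(z,p)+a_j\big),\\ b_j&=-F_j(z,p)-a_j^Tz\qquad(j\in A\cup Z).\end{aligned}$$

For fixed $A,Z,i$, the set of $(a,b)$ for which these equations are solvable is a countable union of compact sets, hence measurable. Fix all coefficients other than $a_i$ and $b_{A\cup Z}$. The equations express these $n+|A|+k+1$ numbers as a $C^1$ function of the $n+k+|A|$ numbers $(z,p,\nu)$. The image of this function has measure zero. Fubini's theorem and a finite union over $A,Z,i$ complete the proof. ■

**Theorem 10** *Let $(\bar z,\bar p)$ be feasible with $\delta\le t$. There is a family $\mathcal F$ of at most $B(t,c)$ branches with the following properties.*

1) *If $(z,p)$ is sufficiently near $(\bar z,\bar p)$ and $z$ is a local minimizer of $(P(p))$, then $z$ is feasible for a branch in $\mathcal F$.*

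2) *If $\bar z$ is a strict local minimizer, there is $\varepsilon>0$ such that*

$$\mathbb W(p)=\min_{J\in\mathcal F}W_J(p)\tag{5}$$

*whenever $\|p-\bar p\|<\varepsilon$ and $\mathbb W(p)<\mathbb W(\bar p)+\varepsilon$. If in addition MFCQ holds at $\bar z$ on some branch, then (5) holds for all $p$ near $\bar p$.*

**Proof** Apply Proposition 5 to $E$ to obtain $\mathcal F$. If 1) fails, there are local minimizers $z^\nu$ of $(P(p^\nu))$, with $(z^\nu,p^\nu)\to(\bar z,\bar p)$, whose supports

$$\sigma=\{\ell\in L:\Phi_\ell(z^\nu,p^\nu)>0\}$$

lie in no member of $\mathcal F$. After passing to a subsequence, the consistent set $\sigma$ is independent of $\nu$.

Choose Fritz John multipliers $\omega^\nu$ of unit length at these points. They satisfy (1) and vanish on $\sigma$. For large $\nu$ they also vanish on all constraints inactive at $(\bar z,\bar p)$. Since (1) is a closed condition, any limit point is a nonzero element of $E$ that exposes $\sigma$. This contradicts the choice of $\mathcal F$.

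For 2), let $p^\nu\to\bar p$ with $\limsup\mathbb W(p^\nu)\le\mathbb W(\bar p)$. For large $\nu$, minimizers within $\mathcal N$ exist by compactness. They converge to $\bar z$, because $\bar z$ is the only minimizer at $\bar p$. They are thus eventually interior to $\mathcal N$, and 1) gives (5) at $p^\nu$. This proves the existence of $\varepsilon$.

Under MFCQ on a branch, the distance from $\bar z$ to that branch's feasible set tends to zero as $p\to\bar p$ [15]. Then $\limsup_{p\to\bar p}\mathbb W(p)\le\mathbb W(\bar p)$, which gives the last assertion. ■

**Corollary 11** *For almost every perturbation in Proposition 9, the conclusions of Theorem 10 hold at every feasible $(\bar z,\bar p)$ with at most $B(k,c)$ branches.*

**Remark 12** Under MPCC-LICQ we have $\dim E\le1$. All exposed sets then lie in one set of at most $\delta$ elements, which contains at most $\lfloor\delta/2\rfloor$ complete pairs. So $2^{\lfloor\delta/2\rfloor}$ branches suffice in Theorem 10.

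In a generic family, therefore, the local version of the second order formula [9, Theorem 15] needs at most $2^{\lfloor k/2\rfloor}$ terms. Growth with $c$ can occur only where MPCC-LICQ fails. We show next that it does occur there, already at first order.

## 4 A lower bound and two examples

Let $c\ge k\ge4$, and put

$$q=c-k+4,\qquad M=(2q+2)^4,\qquad a(u)=(1,u,u^2,u^3)^T.$$

With variables $y\in\mathbb R^{2q}$, $x^\pm\in\mathbb R^{k-4}$ and $s^\pm\in\mathbb R^k$, consider

$$\begin{array}{ll}\text{Minimize}&\displaystyle\sum_{u=1}^{2q}u^4y_u-\mathbf 1^T(x^++x^-)+M\mathbf 1^T(s^++s^-)\\[2mm] \text{subject to}&\Big(\sum_uy_ua(u),\ x^+-x^-\Big)+s^+-s^-=p,\qquad s^\pm\ge0,\\[1mm] &0\le y_{2i-1}\perp y_{2i}\ge0\quad(i=1,\dots,q),\qquad 0\le x^+\perp x^-\ge0.\end{array}\tag{6}$$

This problem has $c$ complementarity pairs. It separates according to $p=(p',p'')\in\mathbb R^4\times\mathbb R^{k-4}$, and its optimal value is

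$$\Psi(p)=\psi(p')-\|p''\|_1,$$

where $\psi\ge0$ is the value of the part involving $y$ and the first four components of $s^\pm$. For $1\le i<j\le q$ define

$$e_{ij}=a(2j-1)+a(2i)/M.$$

**Proposition 13** *If $i<j<l$, then $\psi(e_{jl}+e_{ij}/M)>\psi(e_{jl})+\psi(e_{ij})/M$.*

**Proof** The indices $2j-1$ and $2i$ lie in different pairs, so

$$\psi(e_{ij})\le\kappa_{ij}:=(2j-1)^4+(2i)^4/M.$$

Likewise $\psi(e_{jl})\le\kappa_{jl}$. Put

$$b=e_{jl}+e_{ij}/M=a(2l-1)+\frac{a(2j)+a(2j-1)}M+\frac{a(2i)}{M^2}.$$

Every point feasible for the right-hand side $b$ has $y_v=0$ for some $v\in\{2j-1,2j\}$. For this $v$, define $\theta\in\mathbb R^4$ by

$$\pi(u):=(u-2l+1)^2\big((u-v)^2-1\big)=u^4-\theta^Ta(u).$$

The roots of $\pi$ lie in $[0,2q+1]$, so $\|\theta\|_\infty\le M$. Also $\pi(u)\ge0$ at every integer $u\ne v$. The cost of the feasible point is therefore at least

$$\theta^Tb=\kappa_{jl}+\frac{\kappa_{ij}}M-\Big[\pi(2l-1)+\frac{\pi(2j)+\pi(2j-1)}M+\frac{\pi(2i)}{M^2}\Big].$$

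Now $\pi$ vanishes at $2l-1$ and at the partner of $v$, while $\pi(v)\le-1$ and $\pi(2i)<M$. The bracket is thus negative for both choices of $v$. ■

**Theorem 14** *Let $c\ge k\ge4$. Every family with $C^2$ data sufficiently close to those of (6), in the $C^1$ norm on the unit ball of $(z,p)$-space, has a parameter $\bar p$ and a point $\bar z$ such that*

1) *$\bar z$ is a regular minimizer with $c$ biactive pairs and rank defect $k$; and*

2) *if $\mathbb W'(\bar p;\cdot)$ is the minimum of $K$ convex functions, then*

$$K\ge2^{k-4}\lceil\log_2(c-k+4)\rceil.$$

*In particular, every family of branches satisfying (3), or satisfying (5) near $\bar p$, has at least this many members.*

**Proof** First, consider (6) at the origin. The $z$-gradients of the equations and of the complementarity functions are independent. The direction $s^+=s^-=\mathbf 1$, with other components zero, verifies MPCC-MFCQ. All constraints are active, and the gradients of the bounds form a basis, so the rank defect is $k$.

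The multipliers with $\lambda_0=1$ are parametrized by the multiplier $\theta=(\theta',\theta'')$ of the equations. Those of $y_u$, $x_j^\pm$ and $s_j^\pm$ are, respectively,

$$u^4-\theta'^Ta(u),\qquad -1\mp\theta_j'',\qquad M\mp\theta_j.$$

Given a branch, take $\theta'=0$. Take $\theta_j''=-2$ if $x_j^+$ may be positive, and $\theta_j''=2$ otherwise. Every inequality of the branch then has a positive multiplier, so its critical cone is $\{0\}$. This proves 1) for (6). By (2) and duality, $\mathbb W'(0;\cdot)=\Psi$.

Second, say that $d$ and $\tilde d$ *clash* if, for some $\gamma>0$,

$$\Psi(d+\gamma\tilde d)>\Psi(d)+\gamma\Psi(\tilde d).\tag{7}$$

Since $\Psi$ is positively homogeneous, no convex function majorizing $\Psi$ can agree with it at two clashing vectors. Fix $R>\max_{i<j}\psi(e_{ij})$ and consider the test vectors

$$(e_{ij},R\zeta),\qquad 1\le i<j\le q,\quad\zeta\in\{-1,1\}^{k-4}.$$

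Two test vectors with different $\zeta$ clash, with $\gamma=1$. Indeed, in the difference of the two sides of (7), the norm terms contribute at least $2R$ and the $\psi$ terms more than $-2R$. For a common $\zeta$ the norm terms cancel, and Proposition 13 shows that $(e_{jl},R\zeta)$ and $(e_{ij},R\zeta)$ clash whenever $i<j<l$.

Suppose that $\Psi$ is the minimum of $K$ convex functions. Color each test vector by one of the functions that attains the minimum there. Clashing vectors get different colors, so different $\zeta$ use disjoint sets of colors.

For fixed $\zeta$, let $C_j$ be the set of colors of the vectors $(e_{jl},R\zeta)$ with $l>j$. If $i<j$, the color of $(e_{ij},R\zeta)$ belongs to $C_i\setminus C_j$. Hence $C_1,\dots,C_q$ are distinct, and this $\zeta$ uses at least $\lceil\log_2q\rceil$ colors. This proves 2) for (6).

Finally, we perturb the data. The map taking $(z,p)$ to the vector of all constraint functions of (6) is a linear isomorphism. A $C^1$-close map therefore has a zero $(\bar z,\bar p)$ near the origin, where all first derivatives are close to the original ones. MPCC-MFCQ persists, and the gradients of the perturbed bounds still form a basis. The multipliers are still parametrized by $\theta$, with nearby coefficients, and the choices of $\theta$ above still give positive inequality multipliers. So 1) holds.

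Each original multiplier polyhedron is bounded and has a strictly feasible point, so it varies continuously with its coefficients. By Proposition 2, $\mathbb W'(\bar p;d)\to\Psi(d)$ for each $d$ as the perturbation tends to zero. The coloring argument used only positive homogeneity and finitely many strict inequalities (7). It therefore applies to $\mathbb W'(\bar p;\cdot)$ as well. The last assertion follows because each $W_J'(\bar p;\cdot)$ is convex. ■

**Remark 15** By (2), any NLP has a convex directional derivative at a regular minimizer. Theorem 14 therefore also rules out writing $\mathbb W$ as a shorter minimum of local values of regular NLPs, whether these are branches, relaxations or problems in other variables. Since its conclusion holds on an open set of data, it limits Corollary 11 as well as Theorem 6.

For $k\le3$, the $x$ part of (6) alone, taken with $k$ pairs, has value $-\|p\|_1$. The $2^k$ sign vectors clash pairwise, so the constants 2, 6 and 33 cannot be lowered below 2, 4 and 8.

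We close with two examples showing that neither genericity in Corollary 11 nor the words "every $\omega\in\Lambda_J$" in Definition 1 can be dropped. Both have two parameters and the constraints $0\le x\perp y\ge0$ in $\mathbb R^c$. Put $\gamma_i=2^{i/2}$ and $S=2^{c+1}-2$. For a branch $J$, let $A$ be the sum of $2^i$ over those $i$ for which $x_i$ may be positive. This labels the branches bijectively by the even integers in $[0,S]$.

**Example 16** Minimize

$$\|x\|^2+\|y\|^2+(\gamma^Tx-p_1)^2+(\gamma^Ty-p_2)^2.$$

MPCC-LICQ and MPCC-SSOSC hold at the origin, but $\delta=2c$. For small $p\ge0$,

$$W_J(p)=\frac{p_1^2}{1+A}+\frac{p_2^2}{1+S-A}.$$

If $p$ is a positive multiple of $(1+A_0,1+S-A_0)$, this expression is strictly convex in $A$ and stationary at $A_0$. Each branch is therefore the only optimal one along some ray. All $2^c$ branches are needed in (5), and also in the second order formula of [9].

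**Example 17** Minimize $\|x\|^2+\|y\|^2+s_1+s_2$ subject to the additional constraints

$$s\ge0,\qquad s_1\ge p_1-(\gamma^Tx)^2,\qquad s_2\ge p_2-(\gamma^Ty)^2.$$

At the origin, MPCC-MFCQ holds and the rank defect is 2. On every branch, the second order condition holds for the multiplier that gives zero weight to the two nonlinear constraints. For small $p\ge0$,

$$W_J(p)=p_1\rho(A)+p_2\rho(S-A),\qquad \rho(0)=1,\quad\rho(A)=1/A\ \ (A\ge2).$$

For $p>0$, passing from $A$ to $A+2$ lowers this value exactly when

$$\frac{p_1}{p_2}>\frac{\rho(S-A-2)-\rho(S-A)}{\rho(A)-\rho(A+2)}.$$

The decrements of the sequence $1,\frac12,\frac14,\frac16,\dots$ are positive and strictly decreasing, so these thresholds increase strictly with $A$. Each branch is again the only optimal one along some ray. Thus (3) needs all $2^c$ branches, compared with six at any regular minimizer of the same rank defect.

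## Appendix

**Proof of Proposition 2**

Fix $J$ and $d$. Let $v$ be the right-hand side of (2), and put $\bar f=f(\bar z,\bar p)$ and $p_\tau=\bar p+\tau d$. By linear programming duality, there is $w$ such that $(w,d)$ satisfies the linearized active constraints and $\nabla_zf^Tw+\nabla_pf^Td=v$.

The point $\bar z+\tau w$ violates the constraints at $p_\tau$ by $o(\tau)$. Under MFCQ, the distance to the feasible set is at most a constant times the violation, uniformly near $(\bar z,\bar p)$ [15]. Hence

$$W_J(p_\tau)\le\bar f+\tau v+o(\tau).\tag{8}$$

Let $\bar z+w_\tau$ attain $W_J(p_\tau)$. By (8) and the choice of $\mathcal N$, we have $w_\tau\to0$. For a multiplier $\omega$ attaining $v$,

$$W_J(p_\tau)\ge\mathbb L(\bar z+w_\tau,p_\tau;\omega)=\bar f+\tau v+o(\tau)+\Big[\tfrac12w_\tau^T\nabla^2_{zz}\mathbb L\,w_\tau+o(\|w_\tau\|^2)\Big].$$

Every sequence $\tau\downarrow0$ has a subsequence of one of two kinds. On the first, $w_\tau=O(\tau)$, and the bracket is $o(\tau)$. On the second, $\tau=o(\|w_\tau\|)$ and $w_\tau/\|w_\tau\|$ converges. Feasibility and (8) make the limit a nonzero critical direction, so the bracket is eventually positive. In both cases the lower limit of $(W_J(p_\tau)-\bar f)/\tau$ is at least $v$, which proves (2). The formula for $\mathbb W'$ follows because $W_J(\bar p)=\bar f$ for every $J$. ■

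**Proof of Proposition 4**

One branch has strength 0. A branch and its complement in $L$ together have strength 1.

For $t\ge4$, there are at most $(2c)^t$ nonempty consistent sets of size at most $t$. Each is missed by $K$ independent uniform branches with probability less than $e^{-K/2^t}$. The union bound therefore gives a family of strength $t$ once $K\ge t2^t\ln(2c)$.

For the remaining claims, write a family as a binary array with one row per branch and one column per pair. Take as columns the indicator vectors of all $\lfloor K/2\rfloor$-subsets of $\{1,\dots,K\}$ that contain 1. Any two of these subsets meet, neither contains the other, and their union is not the whole set. The array thus has strength 2. For $K=4,6,7,8$ it has $3,10,15,35$ columns. The case $K=6$ covers 9 pairs.

For strength 3 we use Roux's doubling construction; see [18]. If $X$ has strength 3 and $Y$ has strength 2, with the same number of columns, then

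$$\begin{pmatrix}X&X\\ Y&1-Y\end{pmatrix}$$

has strength 3. Indeed, three columns with distinct originals are handled by the upper block. If two have the same original, the upper block supplies the patterns in which those two agree, and the lower block supplies the rest.

Start from the full $8\times3$ array and double four times. The result has 48 columns and $8+4+6+7+8=33$ rows. ■
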